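# Buying Rights With Private Claims: The Exact Price of Low Frustration in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a market with buying rights, an authority divides the right to buy a scarce good according to the buyers' claims and then lets them trade. The known bounds on frustration take these claims to be true. However, a right that can be sold is worth claiming whether or not it is needed. We determine what can be guaranteed when claims and utilities are private. We consider a continuum of buyers with linear utility for money, each entitled to her true claim up to a public quota. Suppose that at least a fraction $\mu$ of the total quota of each good is truly claimed. Our contributions are (i) a market with random resale pools which, for any number of goods and arbitrary monotone utilities, has an equilibrium with expected frustration at most $f$, no deficit, and at least the fraction
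$$1-\sup_{\gamma>0}\frac1\gamma\left[(1-f)\,\frac{1-(1-\mu)^{1+\gamma}}{\mu}-1\right]$$
of the optimal welfare, (ii) a proof that no mechanism, single-round or repeated, guarantees more, and (iii) for one good, the exact trade-off when the sellers must also keep a given share of their free-market revenue. We also show that in a finite market with subadditive utilities and an even number of publicly fixed unit entitlements, the best dominant-strategy guarantee is exactly $(1+f)/2$.

**Keywords:** buying rights, rationing, frustration, private claims, market equilibrium

## 1 Introduction

When a vital resource runs short, an authority can ration it or leave it to the market. Rationing protects buyers with little money, but it ignores how much each of them values the resource. The market uses this information, but it may leave the poor with nothing.

Markets with buying rights [1, 2, 3] are designed to combine the two. Buyers declare their needs, the authority divides the right to buy the supply accordingly, and the rights are traded together with the resource. Loebl, Jedličková and Černý [1] compute approximate market-clearing prices at which a right costs as much as the item it unlocks. At these prices even a buyer without money can afford half of her entitlement, so her *potential frustration* is at most $1/2$.

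This guarantee is relative to the declared needs, and trade changes the incentive to declare them. Suppose that every hospital may draw up to 100 units, and that the supply suffices because the average hospital needs only 25 of them. Without resale, nobody gains by asking for more than she needs. With resale, everybody asks for 100, and the ration drops to 25. A hospital that needs 100 units and has no money can now afford 12.5. Its frustration is $7/8$.

The authority has many possible responses. It can tax resale, limit it, delay the proceeds, or cut the future rights of those who sell. We determine the best worst-case guarantee that any such response can give in a large market, and we describe a market that attains it.

### 1.1 Preliminaries

We use the vocabulary of [1]. The commodities are *Good*, *Right* and *Money*. One round of trade is a *Market*, and a sequence of Markets is a *Crisis*. As in [1], Good is indivisible, sellers value only Money, and buyers have ample Money and linear utility for it. The *Claim* of a buyer is the amount beyond which Good is of no use to her.

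The authority observes neither utilities nor Claims. Each buyer has a public *quota* and is entitled to her true Claim up to this quota. The *take-up* is the fraction of the total quota that is truly claimed. It equals $1/4$ in the example above, and it equals $1$ when the authority can verify Claims and fit the quotas to them.

A mechanism has *frustration* at most $f$ if every buyer obtains, in expectation and net of payments, at least $1-f$ times her utility for her entitlement. Its *efficiency* is the fraction of the optimal welfare that it achieves.

### 1.2 Main Contributions

For $0\le\sigma\le f\le 1$ and $0<\mu\le1$, let
$$L(f,\sigma,\mu)=\sup_{\gamma>0}\ \frac1\gamma\left[(1-f)\,\frac{1-(1-\mu)^{1+\gamma}}{\mu}-(1-\sigma)\right].\tag{1}$$
Consider large Markets with one Good and take-up at least $\mu$. Require frustration at most $f$, and require that the sellers keep a share $\sigma$ of their free-market revenue. Our main result is that *the best efficiency that can be guaranteed is exactly $1-L(f,\sigma,\mu)$*. If we only exclude a deficit ($\sigma=0$), the same formula is exact for any number of Goods and arbitrary monotone utilities, including complements.

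The guarantee is attained by the *Pooled Market* (**Theorem 1**). Buyers are placed in random pools, and in each pool the authority offers to buy back a prescribed fraction of the Rights. These fractions follow a power law with one parameter. The matching impossibility (**Theorem 2**) holds for every mechanism, even if the authority knows the distribution of utilities. It also holds for every multi-round protocol (**Corollary 1**).

The formula has three consequences.

- Full efficiency can be guaranteed exactly when $f\ge 1-\mu(1-\sigma)$. With the equal prices of [1], where $\sigma=1/2$, the bound $1/2$ becomes $1-\mu/2$.
- Zero frustration is always possible without a deficit. Its worst-case cost is the fraction $\frac{1-\mu}{\mu}\ln\frac1{1-\mu}$ of the welfare.
- As $\mu\to0$, the guarantee tends to $f$. This is what a coin toss between the free market and rationing without resale already gives.

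Some rounded values of $1-L$ follow.

| $(f,\sigma)$ | $\mu=0.9$ | $\mu=0.5$ | $\mu=0.25$ |
|---|---|---|---|
| $(0,\,0)$ | 0.744 | 0.307 | 0.137 |
| $(1/2,\,1/2)$ | 0.872 | 0.653 | 0.568 |
| $(1/2,\,0)$ | 1 | 1 | 0.869 |

Finally, we show that the large-market assumption cannot be dropped. In a finite Market with subadditive utilities and an even number of publicly fixed unit entitlements, the best dominant-strategy guarantee is exactly $(1+f)/2$ (**Theorem 3**).

## 2 Related Work

The market with buying rights and the notion of frustration were introduced in [2]. Myopic traders are analyzed in [1]. For traders who optimize over many rounds, [3] exhibits an equilibrium that reduces frustration by at least half compared with the free market. Both [1] and [3] treat utilities as common knowledge, and their bounds refer to the declared Claims.

Our benchmark is the uniform rule of the theory of claims problems [4], with quotas that may differ between buyers. Without transfers this rule is strategy-proof [5]. Resale of rations is a classical topic [6]. The closest work that we know is by Che, Gale and Kim [7]. They show that assignment with resale attracts speculators, and that the optimal mechanism for budget-constrained agents regulates resale. Montero [8] studies adverse selection caused by excess emission allowances. Dworczak, Kominers and Akbarpour [9] derive optimal redistributive markets with price wedges and rationing. These papers optimize for given distributions of types. We are not aware of an earlier worst-case trade-off between individual guarantees and welfare for private claims.

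We use two ideas from bilateral trade. The accounting of information rents in Theorem 2 is that of Myerson and Satterthwaite [10]. Pricing at a random quantile of the supply, which underlies our pools, is due to Blumrosen and Dobzinski [11]. Efficiency bounds for multidimensional two-sided markets appear in [12]. In that literature the traded endowments exist physically, and a continuum of price-taking traders loses nothing. Here the loss persists in the continuum, because the quotas add up to more than the supply.

The mechanism of Theorem 3 combines McAfee's trade reduction [13] with the Vickrey–Clarke–Groves (VCG) auction. A prior-free constant-factor mechanism for exchanging one divisible good under concave utilities is given in [14].

## 3 Market Model

There are $m$ kinds of Good. A bundle is a vector in $\mathbb N^m$, where $0\in\mathbb N$. Minima $x\wedge y$ and positive parts $x^+$ are taken coordinatewise.

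**Definition 1 (Large Market).** A *large Market* has a finite set $B$ of types. Type $b$ is a continuum of buyers of mass $n_b>0$, with a public quota $Q_b\in\mathbb N^m$ and a private utility $u_b:\mathbb N^m\to\mathbb R$, measured in Money. The utility is monotone, $u_b(0)=0$, and $u_b(x)=u_b(x\wedge D_b)$ for all $x$ and some $D_b\in\mathbb N^m$. The least such $D_b$ is the *Claim*, and $R_b=D_b\wedge Q_b$ is the *entitlement*. The entitlements exhaust the supply $V\in\mathbb R^m_{>0}$:
$$\sum_b n_bR_b=V.$$
With $Q=\sum_b n_bQ_b$, the *take-up* is $\min_j V_j/Q_j$.

The authority may know the masses $n_b$. It cannot tell apart two buyers with the same quota.

**Definition 2 (Mechanism).** A *mechanism* gives each type a random bundle $x_b$ and an expected payment $P_b\in\mathbb R$, with $\sum_b n_b\mathbb E x_b\le V$. Let $U_b=\mathbb Eu_b(x_b)-P_b$.

- It is *truthful* if $U_b\ge \mathbb Eu_b(x_{b'})-P_{b'}$ whenever $Q_b=Q_{b'}$.
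- It has *frustration at most $f$* if $U_b\ge(1-f)u_b(R_b)$ for every $b$.
- Its *revenue*, which goes to the sellers, is $\sum_b n_bP_b$.
- Its *welfare* is $\sum_b n_b\mathbb Eu_b(x_b)$. Its *efficiency* is the welfare divided by the largest feasible welfare $\mathrm{OPT}$.

An equilibrium of any trading protocol yields a truthful mechanism, since a buyer can copy the behavior of another buyer with the same quota. For $m=1$, the *free-market price* $p_0$ is the least price at which the buyers' smallest optimal demands total at most $V$. The free-market revenue is $p_0V$.

**Remark 1 (Potential frustration).** As with the potential frustration of [1], we do not count a buyer as frustrated when she sells by choice. The Pooled Market lets her take her whole entitlement without spending Money, with probability $1-f$. Theorem 2 uses the frustration bound only for buyers who want a single item, and otherwise only voluntary participation. Both results therefore remain valid if the guarantee is stated as the expected fraction of her entitlement that a buyer can obtain without spending Money.

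**Remark 2 (Why quotas).** For the proportional rule, no frustration bound below $1$ survives private Claims. Take indistinguishable buyers: mass $1$ with utility $\min(x,k)$, and mass $\delta$ with utility $\min(x,k)+\delta\min(x,k^2)$. With supply $V=1+\delta k$, their proportional entitlements are $1$ and $k$. By imitating the second type, the first obtains at least $(1-f)k-\delta k^2$. Without a deficit, the total net utility is at most $(1+\delta)V$. Letting $\delta\to0$ gives $f\ge1-1/k$.

We record the properties of (1). Write $g_\gamma(\mu)=\bigl(1-(1-\mu)^{1+\gamma}\bigr)/\mu$ and $\lambda(\mu)=\frac{1-\mu}{\mu}\ln\frac1{1-\mu}$, with $\lambda(1)=0$. Note that $\lambda\le 1$.

**Lemma 1.** *The function $g_\gamma$ is nonincreasing. For $\sigma\le f$ we have $0\le L\le(1-f)\lambda(\mu)$, with equality on the right if $\sigma=f$. Moreover, $L=0$ if and only if $1-f\le\mu(1-\sigma)$, and $L\to1-f$ as $\mu\to0$.*

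*Proof.* The number $g_\gamma(\mu)$ is the slope of a chord from the origin of a concave function, so it is nonincreasing in $\mu$. As $\gamma\to\infty$, it increases to $1/\mu$. This gives $L\ge0$ and the criterion for $L=0$. The expression maximized in (1) equals
$$(1-f)\,\frac{1-\mu}{\mu}\cdot\frac{1-(1-\mu)^\gamma}{\gamma}-\frac{f-\sigma}{\gamma}.$$
Its first term increases to $(1-f)\lambda(\mu)$ as $\gamma\downarrow0$. For fixed $\gamma$, the whole expression tends to $1-f-(f-\sigma)/\gamma$ as $\mu\to0$. The remaining claims follow. ∎

## 4 The Pooled Market

The Pooled Market has two parameters, $f\in[0,1]$ and $\gamma\in[0,\infty]$. It does not ask for Claims.

**Rights Assignment.** Each buyer receives the Rights $r=Q_b$ with probability $1-f$, and $r=0$ otherwise. Independently, she is placed in a uniformly random pool $\omega\in(0,1)$. The *target* of this pool is $y=\omega^{1/\gamma}$. We read this as $y=0$ for $\gamma=0$ and as $y=1$ for $\gamma=\infty$. For the other values of $\gamma$, we have $\Pr[y\le w]=w^\gamma$ for $w\in[0,1]$.

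**Trading.** There is one price vector $c\ge0$, and each pool has a *resale rate* $t\in[0,1]$. A buyer who takes the bundle $x$ pays
$$c\cdot(x-r)^+-t\,c\cdot(r-x)^+\;=\;c\cdot(x-r)+(1-t)\,c\cdot(r-x)^+ .\tag{2}$$
Thus a Right pays for one item in full, further items are sold at the market price, and unused Rights are bought back at $t$ times this price. We call the last term of (2) the *tax*.

In [1], a buyer with $R$ Rights pays $(p+q)x-qR$, where $p$ and $q$ are the prices of Good and Right. For quota $R$, this is the expectation of (2) when $c=p+q$, $t=1$ and $1-f=q/c$.

**Clearing of a pool.** Every pool is a copy of the whole population, and we scale its totals accordingly. The Rights issued in a pool are worth $A=(1-f)\,c\cdot Q$. Let $h$ be the value at prices $c$ of those that remain unused. The pool *clears* if
$$h>yA\ \Rightarrow\ t=0,\qquad\qquad h<yA\ \Rightarrow\ t=1.\tag{3}$$
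In other words, the authority offers to buy back the fraction $y$ of the pool's Rights, at no more than the market price, and competition within the pool sets the rate.

**Definition 3 (Equilibrium).** An *equilibrium* consists of prices $c$, resale rates and possibly randomized choices of bundles, measurable in $\omega$, such that

1. every buyer chooses a bundle $x\le D_b$ that maximizes her utility minus the payment (2),
2. every pool clears, and
3. the total demand $X$ satisfies $X\le V$ and $c\cdot X=c\cdot V$.

The payment (2) is nondecreasing in $x$, so no buyer could gain by exceeding her Claim.

### 4.1 Analysis of the Pooled Market

**Theorem 1.** *Let $0\le\sigma\le f\le1$, and consider a large Market with any number of Goods and take-up at least $\mu$. For some $\gamma\in[0,\infty]$, the Pooled Market has an equilibrium with the following properties.*

1. *It is a truthful mechanism with frustration at most $f$.*
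2. *Its revenue is at least $\sigma\,c\cdot V$. If $m=1$, then $c\ge p_0$.*
3. *Its efficiency is at least $1-L(f,\sigma,\mu)$.*

*Proof.* We write $L=L(f,\sigma,\mu)$. After fixing notation, we proceed through three lemmas.

A *plan* $z$ specifies a distribution on $\{x:x\le D_b\}$ for each type $b$ and each outcome of the Rights lottery that has positive probability. The plans form a polytope. The demand $X(z)$, the welfare $W(z)$ and the value $h(z)$ of the unused Rights are linear in $z$. Put $N(z)=W(z)-c\cdot X(z)$. By (2), a plan is optimal for all buyers at the rate $t$ exactly when it attains
$$\Pi(t)=\max_z\ \bigl[N(z)-(1-t)h(z)\bigr].$$
The empty plan and a welfare-maximizing feasible plan show that
$$\Pi(1)\ge0,\qquad \Pi(1)+c\cdot V\ge \mathrm{OPT}.\tag{4}$$

Let $\nu=1-c\cdot V/c\cdot Q$, with $\nu=0$ if $c=0$. Then $0\le\nu\le1-\mu$. A buyer who holds the Rights $Q_b$ leaves at least $Q_b-R_b$ of them unused. Hence every plan satisfies
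$$\nu A\le h(z)\le A,\qquad\text{where}\quad(1-\nu)A=(1-f)\,c\cdot V.\tag{5}$$
For $0<\gamma<\infty$, Lemma 1 and (1) give
$$A(1-\nu^{1+\gamma})=(1-f)\,g_\gamma(1-\nu)\,c\cdot V\ \le\ (\gamma L+1-\sigma)\,c\cdot V.\tag{6}$$

A *solution* of a pool is a pair $(t,z)$ in which $z$ attains $\Pi(t)$ and (3) holds. The solutions are the saddle points of $N(z)-(1-t)(h(z)-yA)$, with $z$ maximizing and $t$ minimizing. They exist by the minimax theorem.

The *loss* of a solution is $\Pi(1)-N(z)\ge 0$, and its tax is $(1-t)h(z)$. Given a measurable choice of solutions for all pools, let $\Lambda$ be the average loss and $T$ the average tax. The power law is chosen so that each unit of loss raises at least $\gamma$ units of tax, whatever the utilities are.

**Lemma 2.** *For all prices $c$ and every measurable choice of solutions:*

- *if $0<\gamma<\infty$, then $T\ge\gamma\Lambda+A\nu^{1+\gamma}$;*
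- *if $\gamma=0$, then $T\ge A\nu$;*
- *if $\gamma=\infty$, then $\Lambda=0$.*

*Proof.* If $A=0$, then $h$ vanishes identically and $T=\Lambda=0$. Assume that $A>0$.

For $\tau\in[0,1]$, let $s(\tau)$ be the value of $h$ at some plan attaining $\Pi(\tau)$. The function $\Pi$ is convex, and the value of $h$ at any maximizer is a subgradient. Therefore $\Pi(1)-\Pi(t)=\int_t^1s(\tau)\,d\tau$. Moreover, a solution $(t,z)$ with $h=h(z)$ satisfies $h\le s(\tau)$ for $\tau>t$, and $h\ge s(\tau)$ for $\tau<t$. Since $N(z)=\Pi(t)+(1-t)h$, its loss and tax are
$$\int_t^1\bigl(s(\tau)-h\bigr)\,d\tau\qquad\text{and}\qquad\int_t^1h\,d\tau.\tag{7}$$

If $\gamma=0$, then (3) gives $t=0$ or $h=0$. In both cases the tax equals $h$, which is at least $\nu A$. If $\gamma=\infty$, then (3) gives $t=1$ or $h=A$. In both cases the loss is zero, by (5) and (7).

Now let $0<\gamma<\infty$. By (7),
$$T-\gamma\Lambda=\int_0^1\mathbb E_\omega\Bigl[\mathbf 1_{t<\tau}\bigl((1+\gamma)h-\gamma s(\tau)\bigr)\Bigr]\,d\tau .$$
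For $\tau\in(0,1)$, put $w=s(\tau)/A\in[\nu,1]$. If $t<\tau$, then $t<1$, so $yA\le h\le s(\tau)$ and $y\le w$. If $t>\tau$, then $t>0$, so $yA\ge h\ge s(\tau)$ and $y\ge w$. Thus the events $\{t<\tau\}$ and $\{y<w\}$ differ only where $t=\tau$ or $y=w$. This is a null set of pairs $(\omega,\tau)$.

On the event $\{t<\tau\}$ we have $h\ge A\max(y,\nu)$. For almost every $\tau$, the integrand is therefore at least
$$A\left[(1+\gamma)\Bigl(\nu\cdot\nu^{\gamma}+\int_\nu^w y\cdot\gamma y^{\gamma-1}\,dy\Bigr)-\gamma w\cdot w^\gamma\right]=A\nu^{1+\gamma}.\qquad∎$$

We use the following facts from [15, 16]. Let $K$ be a compact metric space. Let $\Phi$ be a bounded correspondence from $(0,1)\times K$ to $\mathbb R^d$ with nonempty values and closed graph. Then the integrals over $\omega$ of the measurable selections of $\Phi(\cdot,k)$ form a nonempty, compact and convex set, and this set has a closed graph as a function of $k\in K$.

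**Lemma 3.** *For some $\gamma\in[0,\infty]$ there is an equilibrium with $\Lambda\le L\,c\cdot V$, in which equality holds unless $\gamma=0$.*

*Proof.* Fix $C>\max_bu_b(D_b)$, and let $K=[0,C]^m\times[0,\infty]$. We identify $[0,\infty]$ with a compact interval. The target $\omega^{1/\gamma}$ is continuous on $(0,1)\times[0,\infty]$. Hence the solutions of a pool, together with their losses, have a closed graph in $(\omega,c,\gamma)$. By the facts above, the set $\Gamma(c,\gamma)$ of possible pairs $(X,\Lambda)$ of average demand and average loss is nonempty, compact and convex, and $\Gamma$ has a closed graph.

Let $(X,\Lambda)$ range over a compact box containing all these sets. Map $(c,\gamma,X,\Lambda)$ to the set of all $(c',\gamma',X',\Lambda')$ such that

- $c'$ maximizes $c'\cdot(X-V)$ over $[0,C]^m$;
- $\gamma'=\infty$ if $\Lambda>L\,c\cdot V$, $\gamma'=0$ if $\Lambda<L\,c\cdot V$, and $\gamma'$ is arbitrary otherwise;
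- $(X',\Lambda')\in\Gamma(c,\gamma)$.

Kakutani's theorem gives a fixed point.

Suppose that $X_j>V_j$ at this point. Then $c_j=C$, so no buyer takes more of Good $j$ than her Rights cover. This gives $X_j\le(1-f)V_j$, a contradiction. If $X_j<V_j$, then $c_j=0$. The fixed point therefore comes from an equilibrium.

If $\Lambda>L\,c\cdot V$, then $\gamma=\infty$, and Lemma 2 gives $\Lambda=0$, a contradiction. If $\Lambda<L\,c\cdot V$, then $\gamma=0$. ∎

**Lemma 4.** *In the equilibrium of Lemma 3, $T\ge A-(1-\sigma)\,c\cdot V$.*

*Proof.* If $0<\gamma<\infty$, then Lemmas 2 and 3 give $T\ge\gamma L\,c\cdot V+A\nu^{1+\gamma}$, and we apply (6).

If $\gamma=0$, then $T\ge A\nu=A-(1-f)\,c\cdot V$ by (5), and we use $\sigma\le f$.

If $\gamma=\infty$, then $L\,c\cdot V=\Lambda=0$. Letting the parameter in (6) tend to infinity gives $A\le(1-\sigma)\,c\cdot V$, and $T\ge0$. ∎

It remains to check the three points for this equilibrium.

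(1) Buyers with the same quota face the same random payment rule and choose optimally, so the mechanism is truthful. With probability $1-f$, a buyer can take $R_b$ at a nonpositive payment. Otherwise she can take nothing and pay nothing. Hence $U_b\ge(1-f)u_b(R_b)$.

(2) By (2), the revenue is $c\cdot X-A+T$. Since $c\cdot X=c\cdot V$, Lemma 4 shows that it is at least $\sigma\,c\cdot V$. Now let $m=1$. The tax is nonincreasing in $x$, so every buyer takes at least her smallest optimal demand at the linear price $c$. These demands thus total at most $V$, and $c\ge p_0$.

(3) The welfare equals $\Pi(1)-\Lambda+c\cdot V$. By Lemma 3, (4) and $0\le L\le1$, it is at least
$$\Pi(1)+(1-L)\,c\cdot V\ \ge\ (1-L)\,\mathrm{OPT}.\qquad∎$$

**Remark 3 (Choosing $\gamma$).** Every equilibrium with $0<\gamma<\infty$ and revenue exactly $\sigma\,c\cdot V$ satisfies point 3. Indeed, in this case $T=A-(1-\sigma)\,c\cdot V$, so Lemma 2 and (6) give $\Lambda\le L\,c\cdot V$. The authority can thus recognize such a $\gamma$ from prices and revenue alone.

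**Remark 4 (One resale price is not enough).** Let $m=1$, $f=0$ and $\mu<1$. Take mass $1$ of buyers who value a single item at $1$, and mass $1/\mu-1$ of buyers with zero utility, all with quota $1$. For $i=1,\dots,k$, add mass $\delta2^{-i}$ of buyers with quota $0$ who value a single item at $2^i$. Choose $0<\delta\le 1$ with $2\delta<1/\mu-1$.

Suppose that all Rights can be resold at one price. Any trade requires this price to be at least $1$, which costs at least $1/\mu-1$. Sales at a single price bring at most $2\delta$. Without a deficit there is no trade, and the efficiency is at most $1/(k\delta)$. A uniform resale tax therefore gives no positive guarantee, while the pools guarantee $1-\lambda(\mu)>0$.

## 5 Effect of Private Information on the Frustration of Buyers

### 5.1 Optimality of the Pooled Market

For $\mu=1$, Theorem 1 gives full efficiency. We show that it is also optimal for every $\mu<1$.

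**Theorem 2.** *Let $f,\sigma\in[0,1]$, $0<\mu<1$ and $\varepsilon>0$. There is a large Market with one Good, common quota $1$, concave utilities and take-up at least $\mu$, in which the following holds.*

1. *If $\sigma\le f$, every truthful mechanism with frustration at most $f$ and revenue at least $\sigma p_0V$ has efficiency at most $1-L(f,\sigma,\mu)+\varepsilon$.*
2. *If $\sigma>f$, there is no such mechanism.*

*Proof.* Fix $\gamma,\delta>0$ and an integer $k\ge 1$, and put $\rho=(1-\mu)^{1/k}$. For $i=0,\dots,k$, type $i$ has utility $v_i\min(x,1)$ and mass $n_i$, where
$$v_i=1-\rho^{(1+\gamma)i},\qquad M_i:=n_0+\dots+n_i=\rho^{\,k-i}/\mu .$$
Type $0$ has Claim $0$. The other types have Claim $1$ and total mass $M_k-M_0=1$.

Add mass $\delta$ of *wealthy* buyers with utility $\min(x,D)$, where $D$ is an integer with $\delta D>1+\delta$. The supply is $V=1+\delta$, and the take-up is $(1+\delta)/(1/\mu+\delta)\ge\mu$. The wealthy buyers want more than the whole supply, so $\mathrm{OPT}=V$ and $p_0=1$.

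Consider a truthful mechanism with frustration at most $f$ and revenue at least $\sigma V$. Let $\xi_i$ be the probability that type $i$ receives at least one item, and put
$$\Lambda=\sum_{i=1}^kn_i(1-v_i)\,\xi_i\ \le\ 1 .$$
The welfare is at most $V-\Lambda$. The sellers receive at least $\sigma V$, and the wealthy buyers have nonnegative net utility. Hence
$$\sum_{i=0}^kn_iU_i\le(1-\sigma)V-\Lambda.\tag{8}$$

Type $i-1$ can imitate type $i$, so $U_i-U_{i-1}\le(v_i-v_{i-1})\,\xi_i$. The masses and values were chosen so that
$$M_{i-1}(v_i-v_{i-1})=\kappa\,n_i(1-v_i),\qquad\text{where}\quad\kappa=\frac{\rho^{-1-\gamma}-1}{\rho^{-1}-1}>1 .$$
The frustration bound gives $M_kU_k\ge(1-f)v_k/\mu=(1-f)g_\gamma(\mu)$. Summation by parts yields
$$\sum_{i=0}^kn_iU_i=M_kU_k-\sum_{i=1}^kM_{i-1}(U_i-U_{i-1})\ \ge\ (1-f)g_\gamma(\mu)-\kappa\Lambda .$$
Together with (8), this gives
$$\Lambda\ \ge\ \frac{(1-f)g_\gamma(\mu)-(1-\sigma)V}{\kappa-1}.$$

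As $k\to\infty$ and $\delta\to0$, we have $\kappa\to1+\gamma$ and $V\to1$. The right-hand side then tends to the expression maximized in (1). The efficiency is at most $1-\Lambda/V$, so a nearly optimal $\gamma$ proves point 1.

If $\sigma>f$, the same expression tends to $+\infty$ as $\gamma\to0$. For suitable $\gamma$, $k$ and $\delta$, this contradicts $\Lambda\le1$ and proves point 2. ∎

### 5.2 The Crisis

A repeated Market offers further instruments. The Restricted Crisis of [1] delays the proceeds from Rights and reserves them for Good. The authority could also let future Rights depend on past use. Neither improves the worst case.

**Corollary 1.** *Repeat the Market of Theorem 2 for finitely many rounds, with perishable Good and with buyers who keep their types and maximize the sum of their net utilities. Measure net utilities, revenue and welfare by their averages over the rounds. Then the conclusions of Theorem 2 hold in every equilibrium of every multi-round protocol that does not observe the types.*

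*Proof.* Give each type her bundle from a uniformly random round, and charge her average payment. This is a feasible mechanism. It is truthful, since a buyer can copy the entire strategy of another type without affecting the aggregates. Its net utilities, revenue and welfare are the averages of those of the protocol. ∎

In the other direction, Theorem 1 needs neither myopic buyers nor a stationary Crisis. We may regard the Good of each round as a separate Good. For finitely many rounds and buyers with perfect foresight, the theorem then covers changing supplies and Claims, and utilities that link the rounds. Here $\mu$ is the least take-up in any round.

### 5.3 Finite Markets

In a finite Market, a single buyer can hold up a trade. This causes a loss even if the entitlements are public.

Consider finitely many buyers and $V$ items of one Good. Exactly $V$ buyers, the *holders*, have the public entitlement $R_b=1$. The others have $R_b=0$. The private utilities are arbitrary monotone subadditive functions with $u_b(0)=0$. A possibly randomized mechanism is *admissible* if truthful reporting is a dominant strategy in expectation and the expected revenue is nonnegative at every profile.

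**Theorem 3.** *Let $V\ge2$ be even and $f\in[0,1]$. The best worst-case efficiency of an admissible mechanism with frustration at most $f$ at every profile is $(1+f)/2$.*

*Proof.* We first describe a deterministic mechanism for $f=0$. Put $k=V/2$. Sort the holders by decreasing reported $u_b(1)$, breaking ties by index. The $k$-th holder keeps her item, and her reported value is the price $\pi$. The $k$ holders after her are *suppliers*. The holders before her and all non-holders are *purchasers*.

The purchasers receive extra quantities $e_b\in\mathbb N$ that attain
$$G=\max\Bigl\{\sum_{b\text{ purchaser}}\bigl(u_b(R_b+e_b)-\pi e_b\bigr)\ :\ \sum_be_b\le k\Bigr\}.$$
Purchaser $b$ pays $\pi e_b$ plus her VCG externality on the other purchasers. Then $\sum_be_b$ suppliers, taken in the order of their indices, give up their items and receive $\pi$ each. There is no deficit, and every truthful buyer obtains at least $u_b(R_b)$.

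**Lemma 5.** *This mechanism is admissible and has efficiency at least $1/2$.*

*Proof.* A non-holder cannot affect $\pi$, so she faces a VCG auction. Consider a holder with $a=u_b(1)$, and let $d_1\ge\dots\ge d_{V-1}$ be the values reported by the other holders. We compare her gains over $a$ in the three roles. Within each role, her report does not affect the roles of the others.

- As a supplier, she gains $d_k-a$ if she is called and $0$ otherwise. Her report does not affect whether she is called.
- As the $k$-th holder, she gains $0$.
- As a purchaser (possible if $k\ge2$), she faces a VCG auction with $\pi=d_{k-1}$, and she gains at most her truthful VCG gain. This gain is nonnegative. It is zero if $a\le d_{k-1}$, because subadditivity gives $u_b(1+e)-u_b(1)\le ea$.

If the truth makes her a purchaser, then $a\ge d_k$, and supplying gains nothing. If it makes her a supplier, then $a\le d_k$, and purchasing gains nothing. If it makes her the $k$-th holder, neither of the other roles gains anything. Hence the truth is dominant.

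Take an optimal allocation $x^*$ of all $V$ items. Write $x^*=x'+x''$, where both parts have $k$ items. By subadditivity, we may assume that $\sum_bu_b(x'_b)\ge\mathrm{OPT}/2$. The choice $e_b=(x_b'-R_b)^+$ is feasible in the definition of $G$.

Under this choice, a non-holder contributes $u_b(x'_b)-\pi x'_b$. Each of the $k-1$ purchasing holders contributes at least $u_b(x'_b)-\pi x'_b+\pi$, since $u_b(1)\ge\pi$. Every other holder has $u_b(x'_b)-\pi x'_b\le0$. Counting the item of the $k$-th holder, the welfare is at least
$$G+\pi\ \ge\ \sum_b\bigl(u_b(x'_b)-\pi x'_b\bigr)+k\pi\ =\ \sum_bu_b(x'_b).\qquad∎$$

For general $f$, we run this mechanism with probability $1-f$, and otherwise sell all items by the VCG auction. This gives frustration at most $f$ and efficiency at least $(1+f)/2$.

**Lemma 6.** *No admissible mechanism with frustration at most $f$ guarantees efficiency above $(1+f)/2$.*

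*Proof.* Let one holder have utility $a\min(x,1)$. Let another buyer have utility $H\psi(x)$, where $\psi(0)=0$, $\psi(x)=1$ for $0<x<V$, and $\psi(x)=2$ for $x\ge V$. Both utilities are subadditive. All other buyers have zero utility.

First let $a=0$. Let $q(H)$ be the expected value of $\psi$ at the second buyer's bundle, and let $P(H)$ be her expected payment. By truthfulness, $q$ is nondecreasing and
$$P(H)\le P(H')+H\bigl(q(H)-q(H')\bigr)\quad\text{for all }H,H'.$$
Since $q$ is bounded, $\limsup_{H\to\infty}P(H)/H\le0$. Buyers with zero utility make no positive expected payment. Hence the holder receives at most $o(H)$. She receives no more with any other report, since she could make that report when $a=0$.

Now let $a=\delta H$ for a fixed $\delta>0$. The frustration bound forces the holder to receive an item with probability at least $1-f-o(1)$. In this event the second buyer has $\psi\le1$. The welfare is therefore at most $H(1+f+\delta+o(1))$, while $\mathrm{OPT}\ge2H$. We let $H\to\infty$ and then $\delta\to0$. ∎

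This completes the proof of Theorem 3. ∎

## 6 Conclusion

Making Rights tradable gives every buyer a reason to claim her full quota. For large Markets with linear utility for Money, we determined what this costs in the worst case. The cost depends on the Market only through the take-up. It is attained by a market with one price vector and random resale pools, and repetition does not reduce it.

Three questions remain open. Our frustration guarantee holds in expectation over the Rights lottery, and for $f>0$ we do not know the trade-off for a guarantee in every realization. For several Goods, we bound the sellers' revenue by their share of the equilibrium value of the supply, and we do not compare it with the free-market revenue. Finally, we treated private Claims and market power separately, and their combined cost is unknown.
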